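\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cp}{\mathsf{C}}
\allowdisplaybreaks

\begin{document}
\title{On the Optimality of Finite Constellations along Arcs of the IM/DD Broadcast Capacity Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A peak-constrained Gaussian channel with one receiver has a finitely supported optimal input. We study the same question for the two-user broadcast channel (BC) that models intensity modulation and direct detection (IM/DD). We prove that the optimal superposition distribution is unique, and that both its auxiliary variable and its input take finitely many values, on the following parts of the capacity boundary. If the weak user's signal-to-noise ratio (SNR) avoids a discrete set, this holds wherever the weak user's rate is close enough to its single-user capacity. It then also holds wherever the strong user's rate is at least $B$ below its single-user capacity, with $B$ independent of the strong user's SNR. If the weak user's SNR is low enough and the strong user's is high enough, it holds with a binary auxiliary variable wherever the weak user gets at least a prescribed fraction of its capacity. At all these points, corners excluded, adding two independent signals is strictly suboptimal. The rest of the boundary is left open.
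\end{abstract}

\section{Introduction}
An optical transmitter that uses intensity modulation and direct detection (IM/DD) has a nonnegative, peak-limited input. With one receiver and Gaussian noise, Smith \cite{smith} proved that the optimal input is unique and has finitely many mass points. The number and motion of these points are studied in \cite{dytso,barletta,li}. Finite inputs are also optimal in the peak-constrained multiple-access channel \cite{mac} and scalar wiretap channel \cite{wiretap}.

For the broadcast channel (BC), the literature offers bounds and asymptotics. Chaaban, Rezki, and Alouini \cite{chaaban} gave bounds that meet at low signal-to-noise ratio (SNR). Yang, Li, and Wang \cite{yang} studied the regime in which all users have high SNR. Zhang and Chaaban \cite{zhang} added two evenly-spaced discrete uniform (ESDU) signals, and found numerically that this beats truncated Gaussian signals. Their choice of discrete inputs is motivated by Smith's theorem. To our knowledge, the literature has no counterpart of that theorem for the BC.

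The obstacle is the auxiliary variable $U$ of superposition coding. Smith's argument shows that the input $X$ is finitely supported \emph{given} $U=u$. But $U$ could range over a continuum, with mass points that move with $u$, and then $X$ could even have a density. The usual cardinality bound on $U$ is void because the input alphabet is an interval. Moreover, the conditional laws of $X$ maximize a functional that is not concave.

In this paper, we overcome this obstacle on part of the capacity boundary. We show that the functional is strictly concave between any two nearby maximizers, so that these must coincide. When the weak user's SNR lies outside a discrete set, this gives a finite optimal constellation on an arc that starts at the weak user's corner. The arc exists at every SNR of the strong user, and the range of the strong user's rates that it misses stays bounded as this SNR grows. On the arc, $U$ has as many values as the weak user's single-user optimal input, or one more. When the weak user's SNR tends to zero and the strong user's to infinity, we cover all but a vanishing fraction of the weak user's rates. We also show that no sum of independent signals attains any of these points. We do not settle the whole boundary, and our constants are not explicit.

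Sec.~II sets up the problem, and Sec.~III contains the main results. Sec.~IV compares the optimum with ESDU signaling, and Sec.~V lists open questions.

\emph{Notations:} Logarithms are natural. We write $h(\cdot)$, $D(\cdot\|\cdot)$, $\E[\cdot]$, and $\V[\cdot]$ for differential entropy, relative entropy, expectation, and variance. The unit mass at $x$ is $\delta_x$, and $G$ is a standard Gaussian variable with density $\phi$. The Hermite polynomials $\mathrm{He}_n$ satisfy $\E[\mathrm{He}_n(x+G)]=x^n$ and $\E[\mathrm{He}_n(G)^2]=n!$. Convergence of laws is weak convergence. The positive constants $c$ and $C$ may change from line to line.

\section{Channel Model and Objective}
The receivers observe
\begin{equation}
Y_i=X+Z_i,\quad i=1,2,
\end{equation}
where $X\in[0,A]$, $Z_i\sim\mathcal N(0,\sigma_i^2)$, and $0<\sigma_1<\sigma_2$. We divide all signals by $A$. Thus $X\in[0,1]$ and $\V[Z_i]=1/s_i$, where $s_i=A^2/\sigma_i^2$.

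Let $\phi_{i,x}$ be the density of $x+Z_i$. For an input law $P$ with mean $m$ and variance $v$, let $p_i$ be the density of $Y_i$ and let $I_i(P)=I(X;Y_i)$. Put $\Cp_i=\max_PI_i(P)$.

The derivative of mutual information with respect to the SNR $s$ is half the minimum mean-square error (MMSE) \cite{gsv}. The MMSE is continuous and nonincreasing in $s$, equals $v$ at $s=0$, and is at most $v/(1+sv)$. Hence
\begin{equation}\label{eq:ratio}
\frac{I_1(P)}{s_1}\le\frac{I_2(P)}{s_2}\le\frac v2,
\end{equation}
and the first inequality is strict unless $v=0$.

The capacity region consists of the rate pairs dominated by $(I(X;Y_1|U),I(U;Y_2))$ for some $P_{U,X}$ \cite[Ch.~5]{nit}. We call $P_{X|U=u}$ a \emph{cloud}, and we merge values of $U$ that have the same cloud. Then $P_{U,X}$ is a probability measure $\mu$ on the compact space of laws on $[0,1]$. Its input law is $\bar P=\int P\,d\mu$, and its rates
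\begin{equation}\label{eq:rates}
R_1=\int I_1\,d\mu,\qquad R_2=I_2(\bar P)-\int I_2\,d\mu
\end{equation}
are continuous in $\mu$.

By a \emph{boundary point} we mean a Pareto-optimal pair with $R_1,R_2>0$. These points form a curve between the corners $(0,\Cp_2)$ and $(\Cp_1,0)$. Each maximizes $R_1+\lambda R_2$ for some weight
\begin{equation}\label{eq:range}
1\le\lambda<s_1/s_2 .
\end{equation}
Indeed, a larger or infinite weight forces $R_1=0$ by \eqref{eq:ratio} and \eqref{eq:rates}, while $R_1+R_2\le\Cp_1\le R_1+\lambda R_2$ gives $\lambda\ge1$. We write
\begin{equation}
\kappa=\lambda s_2,\quad \alpha=1-\frac{\kappa}{s_1},\quad \beta=\frac\alpha\kappa=\frac1\kappa-\frac1{s_1},
\end{equation}
so that $0<\alpha<1$.

A boundary point is \emph{finitely attained} if exactly one $\mu$ attains it, and both $U$ and $X$ take finitely many values under $\mu$. Our objective is to establish this property.

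\section{Optimal Superposition and Its Alphabets}
\subsection{Useful P2P Properties}
We first collect facts about the point-to-point (P2P) channel. The function
\[
d_i^P(x)=D(\phi_{i,x}\|p_i)/s_i
\]
is real analytic on $\mathbb R$, and $\int d_i^P\,dP=I_i(P)/s_i$. Its derivative is
\begin{equation}\label{eq:d}
(d_i^P)'(x)=x-\E[\hat X_i(x+Z_i)],
\end{equation}
where the posterior mean $\hat X_i(y)=\E[X|Y_i=y]$ is nondecreasing and lies in $[0,1]$.

The posterior law in \eqref{eq:d} is proportional to $e^{(s_ix+\sqrt{s_i}G)t-s_it^2/2}P(dt)$. Its cumulants are bounded and continuous in $(P,s_i)$, also at $s_i=0$. Consequently, $I_i(P)/s_i$ and $d_i^P\in C^4[0,1]$ are jointly continuous in $(P,s_i)$. Their values at $s_i=0$ are $v/2$ and $(x-m)^2/2$. We use this continuity freely.

Let $P^*$ be the optimal P2P input at SNR $s_2$, and let $N$ be its number of mass points. Put $j^*=d_2^{P^*}$, and let $\mathcal X^*$ be the set of maximizers of $j^*$ on $[0,1]$. The following is known from \cite{smith} and \cite[Prop.~1, Thm.~2, Cor.~1]{barletta}.
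\begin{itemize}
\item $\mathcal X^*$ consists of the mass points of $P^*$, which include $0$ and $1$, and possibly the midpoint $1/2$.
\item $(j^*)'(0)<0<(j^*)'(1)$.
\item $(j^*)''<0$ at every interior point of $\mathcal X^*$, with one possible exception: the midpoint may be a mass point at which $j^*-\max j^*$ has a zero of order exactly four.
\end{itemize}
We call $s_2$ \emph{critical} if this exception occurs. Numerically, it first occurs at $A/\sigma_2\approx5.81$, where the middle point of the ternary input splits \cite{barletta}.

\begin{lemma}[Critical SNRs are isolated]\label{lem:crit}
Every bounded interval contains only finitely many critical values of $s_2$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:crit}.
\end{IEEEproof}

In the limit $s_2\to0$, we put $P^*=(\delta_0+\delta_1)/2$, which uniquely maximizes the variance. Then $j^*(x)=(x-\frac12)^2/2$, $\mathcal X^*=\{0,1\}$, and $\Cp_2/s_2\to1/8$.

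\subsection{Useful Properties of the Clouds}
The first lemma combines the convex-envelope view of auxiliary variables \cite{ww} with Smith's analyticity argument.

\begin{lemma}[Optimality conditions]\label{lem:kkt}
Let $\lambda$ satisfy \eqref{eq:range}. All $\mu$ that maximize $R_1+\lambda R_2$ have the same input law $\bar P$, which is symmetric about $1/2$. With $j=d_2^{\bar P}$, they are concentrated on the set $\M$ of maximizers of
\begin{equation}
F(P)=I_1(P)-\lambda I_2(P)+\kappa\int j\,dP .
\end{equation}
With $w_P=j-d_2^P$, every $P\in\M$ satisfies
\begin{equation}\label{eq:kkt}
g_P(x)\triangleq s_1d_1^P(x)+\kappa w_P(x)\le F(P),\quad x\in[0,1],
\end{equation}
with equality on its support. This support is finite.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:kkt}.
\end{IEEEproof}

It remains to show that $\M$ is finite. The second derivative of $F$ is governed by the maximal correlation between the two outputs, a link known from \cite{agkn}. The next lemma turns this link into a condition on two moments.

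\begin{lemma}[Local strict concavity]\label{lem:conc}
Let $s_2\le\bar s$ and $s_2/s_1\le\bar r<1$. For $X\sim P$, define
\begin{subequations}
\begin{align}
\gamma(P)&=\alpha-(\kappa-s_2)v,\\
\theta(P)&=\kappa\sqrt{s_2}\,\E|X-m|^3+s_2v .
\end{align}
\end{subequations}
There is $c_0=c_0(\bar s,\bar r)>0$ with the following property. If $P,P'\in\M$, and every mixture of $P$ and $P'$ has $\theta<c_0$ and $\theta^2<c_0\gamma$, then $P=P'$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:conc}.
\end{IEEEproof}

\begin{remark}
Under an average power constraint, the optimal clouds form a continuum of Gaussian laws, and they have $\gamma=0$ exactly. A variance bound that is correct only up to a constant factor is therefore not enough. The required margin comes from the strict inequalities for $j^*$ in Sec.~III-A.
\end{remark}

We now consider sequences of channels and weights, and omit the sequence index.

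\begin{lemma}[One cloud per point of $\mathcal X^*$]\label{lem:one}
Suppose that $s_2/s_1\le\bar r<1$ and $\beta\to0$. Suppose also that either $s_2$ is fixed and not critical, or $s_2\to0$ and $s_1\to\infty$. Then:
\begin{enumerate}
\item[(a)] $\bar P\to P^*$, and every limit point of a sequence $P\in\M$ is $\delta_{x_0}$ for some $x_0\in\mathcal X^*$.
\item[(b)] Two sequences $P,P'\in\M$ with the same limit eventually coincide.
\item[(c)] If $\alpha\to0$ and $P\in\M$ tends to $\delta_{x_0}$ with $x_0\in\{0,1\}$, then $x_0$ is eventually the only mass point of $P$ in a fixed neighborhood of $x_0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:one}.
\end{IEEEproof}

\subsection{Finite Optimal Inputs for the BC}
\begin{thm}[Finite inputs on the weak user's arc]\label{thm:arc}
Fix a value of $s_2$ that is not critical.
\begin{enumerate}
\item[(i)] For each $\bar r<1$ there is $\eta>0$ such that, whenever $s_2/s_1\le\bar r$, every boundary point with $R_2\ge\Cp_2-\eta$ is finitely attained.
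\item[(ii)] There is $B<\infty$, depending only on $s_2$, such that for all $s_1>s_2$, every boundary point with $R_1\le\Cp_1-B$ is finitely attained.
\end{enumerate}
In both cases, $U$ takes at least $N$ and at most $|\mathcal X^*|\le N+1$ values.
\end{thm}
\begin{IEEEproof}
We first show that the conclusions hold eventually along any sequence covered by Lemma~\ref{lem:one}. Choose disjoint closed neighborhoods $V_x$ of the points $x\in\mathcal X^*$. By (a), each $P\in\M$ eventually has $P(V_x)>1/2$ for some $x$. By (b), applied to subsequences, there is eventually at most one such $P$ for each $x$. So $|\M|\le|\mathcal X^*|$, and $X$ is finite by Lemma~\ref{lem:kkt}.

The square matrix of the masses $P(V_x)$, restricted to the points $x$ that occur, is strictly diagonally dominant. Hence the elements of $\M$ are linearly independent, and $\bar P$ determines $\mu$. Since $\bar P\to P^*$, a cloud of positive probability lies near each mass point of $P^*$.

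If (ii) fails, there are counterexamples with $\Cp_1-R_1\to\infty$. Their weights satisfy $\lambda\ge(\Cp_1-R_1)/\Cp_2\to\infty$. Then $s_2/s_1<1/\lambda\to0$ and $\beta\le1/\kappa\to0$. Lemma~\ref{lem:one} applies, which is a contradiction.

If (i) fails, there are counterexamples with $R_2\to\Cp_2$, and it suffices to show that $\beta\to0$. Suppose that $\beta\ge c$ along a subsequence, so that $\kappa$ is bounded. By \eqref{eq:rates}, $\int I_2\,d\mu\to0$ and $\bar P\to P^*$. Since $P^*$ has mass at $0$, we can choose $P\in\M$ with $P\to\delta_0$. If $s_1\to\infty$, then $h(p_1)\to-\infty$, and the uniform law has a larger value of $F$ than $P$. So we may assume that $s_1$ and $\kappa$ converge. Since $j^*(0)=j^*(1)$, inequality \eqref{eq:kkt} at $x=1$ gives $s_1/2-\kappa/2\le0$ in the limit. This contradicts $\beta\ge c$.
\end{IEEEproof}

\begin{remark}
The input has at least $e^{R_1}$ mass points. Part (ii) therefore covers arbitrarily large constellations, while the alphabet of $U$ stays bounded.
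\end{remark}

When one receiver is near and the other is far, we can reach almost all rates of the weak user.

\begin{thm}[Finite inputs in the near--far regime]\label{thm:far}
For every $\eta\in(0,1)$ there is $s_*\in(0,1)$ with the following property. If $s_2\le s_*$ and $s_1\ge1/s_*$, then every boundary point with $R_2\ge\eta\Cp_2$ is finitely attained, and $U$ is binary and uniform.
\end{thm}
\begin{IEEEproof}
Take counterexamples with $s_2\to0$, $s_1\to\infty$, and $\kappa\to\kappa_0\in[0,\infty]$. If $\kappa_0=\infty$, then $\beta\to0$. The first part of the preceding proof then gives a unique $\mu$ with two clouds, which are equiprobable by symmetry.

Let $\kappa_0<\infty$, so that $\alpha\to1$. Since $\bar P$ is symmetric, we have, uniformly in $P$,
\begin{equation}\label{eq:low}
\int j\,dP-\frac{I_2(P)}{s_2}=\frac12\Bigl(m-\frac12\Bigr)^2+o(1).
\end{equation}
Now $h(p_1)\ge h(P)$, and entropy is upper semicontinuous when laws and second moments converge. Thus every limit point of elements of $\M$ maximizes
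\[
h(P)+\frac{\kappa_0}2\Bigl(m-\frac12\Bigr)^2 .
\]
For a given mean, entropy on $[0,1]$ is uniquely maximized by a law $P^{(t)}$ with density proportional to $e^{tx}$. This law has mean $\frac12+L(t)$ and variance $L'(t)$, where
\begin{equation}
L(t)=\frac12\coth\frac t2-\frac1t=\sum_{k\ge1}\frac{2t}{t^2+4\pi^2k^2}.
\end{equation}
For $t>0$, the ratio $L(t)/t$ decreases from $1/12$ to $0$ with negative derivative. Along $P^{(t)}$, the objective has derivative $(\kappa_0L(t)-t)L'(t)$.

If $\kappa_0\le12$, the only maximizer is $t=0$. Averaging \eqref{eq:low} over $\mu$ then gives $R_2/s_2\to0$, contrary to $R_2\ge\eta\Cp_2$. So $\kappa_0>12$, and the maximizers are $\pm t_0$, where $t_0=\kappa_0L(t_0)>0$.

For mixtures of two elements of $\M$ with the same limit, we have $\theta\to0$ and
\[
\gamma\to1-\kappa_0L'(t_0)=1-\frac{t_0L'(t_0)}{L(t_0)}>0 .
\]
By Lemma~\ref{lem:conc} and symmetry, $\M$ eventually consists of two distinct laws that are mirror images. They are equiprobable because $\bar P$ is symmetric, and finitely supported by Lemma~\ref{lem:kkt}. This contradicts the choice of the sequence.
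\end{IEEEproof}

\section{Comparison with ESDU Signaling}
Call a scheme \emph{additive} if $X=X_1+X_2\in[0,1]$, with $X_1$ and $X_2$ independent and $U=X_2$. The ESDU scheme of \cite{zhang} is additive, as are its truncated Gaussian benchmark and the schemes of \cite{yang}.

\begin{thm}[Additive schemes are suboptimal]\label{thm:add}
The constants in Theorems~\ref{thm:arc} and~\ref{thm:far} can be chosen so that every boundary point covered there lies outside the closed convex hull of the rate pairs of all additive schemes.
\end{thm}
\begin{IEEEproof}
After shifting so that $X_1,X_2\ge0$, the additive schemes form a compact set. If a covered point lies in their hull, some additive scheme therefore maximizes $R_1+\lambda R_2$. The proofs above show that this maximizer is unique. Hence all optimal clouds are translates of one law.

Take a sequence of such points as in those proofs. The limits $P^{(t_0)}$ and $P^{(-t_0)}$ are not translates, so we are in the setting of Lemma~\ref{lem:one}. A cloud $P'\to\delta_1$ is then a cloud $P\to\delta_0$ shifted by $t\to1$. Their supports lie in $[t,1]$ and $[0,1-t]$, respectively.

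Integrating \eqref{eq:kkt} against $P'$ and using $F(P')=F(P)$ gives
\[
D(p_1'\|p_1)\le\lambda D(p_2'\|p_2),
\]
where $p_i'$ is the output density under $P'$. The right side is at most $\kappa t^2/2$ by data processing. The left side is at least $s_1(2t-1)^2/2$, by the Donsker--Varadhan inequality with a linear test function. Thus
\[
(2t-1)^2\le(1-\alpha)t^2,
\]
which forces $\alpha\to0$. Lemma~\ref{lem:one}(c) now gives $P=\delta_0$ and $P'=\delta_1$. So $t=1$ and $\alpha\le0$, a contradiction.
\end{IEEEproof}

For ESDU inputs the loss can be large. Let $s_2\to0$ and $s_1\to\infty$. An ESDU input with $K$ points has $R_1\le\log K$ and, by \eqref{eq:ratio}, $R_2\le\frac{s_2(K+1)}{24(K-1)}$. If a time-shared ESDU scheme has $R_1/\Cp_1\to1$, it spends a vanishing fraction of time on each bounded range of $K$. Hence $\limsup R_2/\Cp_2\le1/3$. In contrast, the two clouds $P^{(\pm t)}$ keep $\Cp_1-R_1$ bounded and give $R_2/\Cp_2\to4L(t)^2$, which can be any number in $(0,1)$.

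\section{Conclusions and Open Questions}
We extended Smith's theorem to an arc of the capacity boundary of every two-user IM/DD BC whose weak user has a noncritical SNR. In the near--far limit, we extended it to all but a vanishing fraction of the weak user's rates. On these arcs, each symbol of the weak user selects its own finite constellation for the strong user, and these conditional laws are not all shifts of one law.

The critical SNRs and the remaining arc, next to the strong user's corner, are open. At every boundary point, Lemma~\ref{lem:kkt} shows that finiteness of $\M$ would suffice for a finite input. Explicit values of $\eta$ and $B$, average intensity constraints, and more than two receivers are also open.

\appendices
\section{Proof of Lemma \ref{lem:crit}}\label{app:crit}
We count zeros, in the manner of \cite{dytso,barletta,li}, using two classical facts \cite{karlin}.
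\begin{itemize}
\item A linear combination of translates of $\phi$ has no more sign changes than its ordered coefficients.
\item If $f\not\equiv0$ is continuous and grows polynomially, the number of real zeros of $\phi*f$, with multiplicity, is at most the number of sign changes of $f$.
\end{itemize}

Rescale to unit noise and the interval $[0,a]$, where $a=\sqrt{s_2}$. Put $\nu=e^{h(Y)}P^*=\sum_i\nu_i\delta_{x_i}$, where $Y$ is the optimal output. Then
\[
\psi\triangleq\phi*\log(\phi*\nu)
\]
is the rescaled version of $s_2(\max j^*-j^*)$. Small $a$ are not critical, because the input is binary \cite{smith}.

Suppose that distinct critical values $a_k$ tend to $a>0$. By uniqueness and continuity, $\nu^{(k)}\to\nu$ and $\psi_k\to\psi$ in $C^4$. So $\psi(a/2)=\psi''(a/2)=0$, and $a$ is critical.

Eventually $\nu^{(k)}$ has exactly one mass point near each $x_i$ and no others. Indeed, $\psi_k\ge0$ on $[0,a_k]$. We have $\psi_k'\ne0$ near the endpoints, and $\psi_k''>0$ near the noncentral interior points. Near the midpoint, where $\psi_k$ has a fourth-order zero, we have $\psi_k^{(4)}>0$.

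Normalize the differences of the weights and locations of $\nu^{(k)}$ and $\nu$. A subsequence converges to a nonzero vector $(\dot\nu_i,\dot x_i)_i$. For some $\dot a$, the value of $\dot x_i$ is $0$ at the left endpoint, $\dot a/2$ at the midpoint, and $\dot a$ at the right endpoint. Define
\begin{align*}
R(y)&=\sum_i\bigl[\dot\nu_i\phi(y-x_i)-\nu_i\dot x_i\phi'(y-x_i)\bigr]\not\equiv0,\\
u&=\phi*\bigl(R/(\phi*\nu)\bigr).
\end{align*}
The ratio is $O(1+|y|)$, and $u$ is the corresponding derivative of $\psi$. Differentiating the conditions $\psi^{(l)}(x_i)=0$ gives
\begin{equation}\label{eq:lin}
u^{(l)}(x_i)=-\psi^{(l+1)}(x_i)\,\dot x_i .
\end{equation}
This holds for $l=0$ at the endpoints, for $l\le1$ at interior points, and for $l\le3$ at the midpoint.

If $\dot a=0$, then
\begin{align*}
\int\frac{R^2}{\phi*\nu}&=\sum_i\bigl[\dot\nu_iu(x_i)+\nu_i\dot x_iu'(x_i)\bigr]\\
&=-\sum_i\nu_i\psi''(x_i)\dot x_i^2\le0,
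\end{align*}
which is impossible. By linearity we may assume $\dot a>0$.

By \eqref{eq:lin}, $u(0)=0$ and $u(a)>0$. At an interior point with $\dot x_i\ne0$, the sign of $u$ changes from that of $\dot x_i$ to the opposite one. At the midpoint this zero is triple. List these pairs of signs from left to right, and append the sign of $u(a)$. Let $S$ be the number of sign changes in the list.

Let $n_0$ be the number of interior points with $\dot x_i=0$. Each is a zero of $u$ of order at least two. Between consecutive listed positions, the number of zeros is odd if the signs differ. Counting also the two extra zeros at the midpoint and the zero at $0$, we find that $u$ has at least $S+2n_0+3$ zeros.

On the other hand, $R$ is the pointwise limit, as $t\downarrow0$, of
\[
\phi*\sum_i\Bigl[\dot\nu_i\delta_{x_i}+\frac{\nu_i\dot x_i}{t}(\delta_{x_i+t}-\delta_{x_i})\Bigr].
\]
For small $t$, the signs of the coefficients form the negated list, with at most one entry added at each end and at most $n_0$ further entries inserted. So $R$ has at most $S+2n_0+2$ sign changes. This contradicts the count for $u$.

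\section{Proof of Lemma \ref{lem:kkt}}\label{app:kkt}
The objective equals $\int(I_1-\lambda I_2)\,d\mu+\lambda I_2(\bar P)$. Since $I_2$ is strictly concave, $\bar P$ is unique, and hence symmetric.

The derivative of $I_i$ at $P$ towards $Q$ is $s_i\int d_i^P\,d(Q-P)$ \cite{smith}. Moving an optimal $\mu$ towards the unit mass at a law $P$ therefore gives $F(P)\le\int F\,d\mu$. Thus $\mu(\M)=1$.

Moving $P\in\M$ towards $\delta_x$ gives \eqref{eq:kkt}. Equality holds on the support because $\int g_P\,dP=F(P)$. By \eqref{eq:d}, $|w_P'|\le1$ on $\mathbb R$, while $d_1^P$ grows quadratically. So the analytic function $g_P$ is not constant, and it equals $F(P)$ at only finitely many points of $[0,1]$.

\section{Proof of Lemma \ref{lem:conc}}\label{app:conc}
Fix a mixture, and rescale the input to $W=\sqrt{s_2}(X-m)$. Put $r=s_2/s_1$ and $\omega=\E[W^2]$. Then
\[
\lambda r<1,\quad \gamma=1+\omega-\lambda(r+\omega),\quad\theta=\lambda\E|W|^3+\omega .
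\]
We may take $Y_1=W+\sqrt r\,G$, and obtain $Y_2$ by adding independent Gaussian noise of variance $1-r$.

Let $\zeta$ be bounded, continuous, and nonconstant, and put $u(y)=\E[\zeta(Y_2)|Y_1=y]$. We claim that
\begin{equation}\label{eq:corr}
\lambda\V[u(Y_1)]<\V[\zeta(Y_2)] .
\end{equation}
After subtracting a constant, write $\zeta(y)=ay+b(y)$, where $b=\sum_{n\ge2}b_n\mathrm{He}_n/\sqrt{n!}$ and $\|b\|^2=\sum_n b_n^2$. Let
\[
f(x)=\E[b(x+G)]=\sum_{n\ge2}b_nx^n/\sqrt{n!}.
\]
Then $f(0)=f'(0)=0$, and $|f(z)|\le\|b\|e^{|z|^2/2}$ for complex $z$. Cauchy's estimate on a circle of radius $\sqrt k$ gives
\begin{equation}\label{eq:cauchy}
f^{(k)}(x)^2/k!\le\|b\|^2e^{C(1+\sqrt k)},\quad|x|\le\sqrt{\bar s}.
\end{equation}
Since $\E[W]=0$, Taylor's formula yields
\begin{equation}\label{eq:cross}
|\E[Wf(W)]|\le C\|b\|\E|W|^3,\quad|\E[f'(W)]|\le C\|b\|\omega .
\end{equation}

By Jensen's inequality, the density of $Y_2$ is at least $e^{-\omega/2}\phi$. Hence $\V[b(Y_2)]\ge(1-\omega/2)\|b\|^2$. Gaussian integration by parts now gives
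\begin{align*}
\V[\zeta(Y_2)]\ge{}&a^2(1+\omega)+2a\E[Wf(W)+f'(W)]\\
&+(1-\omega/2)\|b\|^2,\\
\E[u(Y_1)^2]={}&a^2(r+\omega)+2a\E[Wf(W)+rf'(W)]\\
&+\E[H(W)],
\end{align*}
where $H=\sum_{k\ge0}r^k(f^{(k)})^2/k!$ by Parseval's identity for Hermite expansions.

Write $H=f^2+r(f')^2+r^2H_2$. We have $H_2(0)\le\|b\|^2$. Also $|H_2''|\le C\|b\|^2$ on the range of $W$, by \eqref{eq:cauchy} and $r\le\bar r<1$. Therefore
\[
\E[H(W)]\le\|b\|^2\bigl(r^2+C\E|W|^3+Cr\omega\bigr).
\]
Together with \eqref{eq:cross} and $\lambda r<1$, this shows that
\begin{multline*}
\V[\zeta(Y_2)]-\lambda\V[u(Y_1)]\\
\ge\gamma a^2+(1-\bar r-C\theta)\|b\|^2-C\theta|a|\|b\| .
\end{multline*}
The right side is positive if $c_0$ is small enough. This proves \eqref{eq:corr}.

Suppose now that $P\ne P'$. Let $e_i$ be the difference of their output densities at receiver $i$. At the mixture $(1-t)P+tP'$, with $0<t<1$ and output densities $p_i$, put $\chi_i=\int e_i^2/p_i>0$. The second derivative of $F$ in $t$ is $\lambda\chi_2-\chi_1$.

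Apply \eqref{eq:corr} to the bounded function $\zeta=e_2/p_2$, whose variance is $\chi_2$. Since $\int e_1=0$, the Cauchy--Schwarz inequality gives
\[
\chi_2^2=\Bigl(\int e_1u\Bigr)^2\le\chi_1\V[u(Y_1)]<\chi_1\chi_2/\lambda .
\]
So $F$ is strictly concave between two of its maximizers, which is impossible.

\section{Proof of Lemma \ref{lem:one}}\label{app:one}
We pass to subsequences freely. The hypotheses imply that $s_1$, $s_1-s_2$, and $\kappa$ are bounded away from zero. Also $\kappa-s_2\ge c\kappa$ eventually, because $s_2/\kappa=s_2/s_1+s_2\beta$.

When $\kappa\ge1$, let $P^\circ$ denote a uniform law on a subinterval of length $1/\kappa$. Then, for every $P$,
\begin{equation}\label{eq:unif}
I_1(P^\circ)\ge\log\frac{\sqrt{s_1}}{\kappa}-C,\quad I_1(P)\le\log\sqrt{s_1}+C .
\end{equation}

\subsection{The clouds concentrate}
Write $F(P)=I_1(P)+\kappa(\max j-\Delta(P))$, where
\[
\Delta(P)=\max j-\int j\,dP+I_2(P)/s_2\ge0 .
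\]
We claim that $\Delta\to0$ uniformly on $\M$.

If $\kappa\to\infty$, place $P^\circ$ over a maximizer of $j$. Since $|j'|\le1$ on $[0,1]$, we have $\Delta(P^\circ)\le2/\kappa$. Then $F(P)\ge F(P^\circ)$ and \eqref{eq:unif} give $\Delta(P)\le(C+\log\kappa)/\kappa$.

If $\kappa$ has a finite limit, $s_1$ has the same limit. Comparison with a unit mass gives $I_2(P)/s_2\le\Delta(P)\le I_1(P)/\kappa$. By the strictness in \eqref{eq:ratio}, every limit of $P$ is a unit mass. Hence $I_1(P)\to0$, and the claim follows.

Now $R_2/s_2=\max j-\int\Delta\,d\mu$, and $\max j\ge\Cp_2/s_2$ by the duality bound on capacity. So $(\Cp_2-I_2(\bar P))/s_2\to0$. This gives $\bar P\to P^*$ and $j\to j^*$. Together with $\Delta\to0$, it proves (a).

From here on, $P\in\M$ tends to $\delta_{x_0}$. Then
\begin{equation}\label{eq:w}
w_P(x)\to j^*(x)-(x-x_0)^2/2\quad\text{in }C^4[0,1].
\end{equation}
By symmetry, we treat $x_0=1$ as the only endpoint case.

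\subsection{A tail bound}
Put $\varepsilon_\xi=P(|X-x_0|>\xi)$. We show that
\begin{equation}\label{eq:tail}
\kappa^\ell\varepsilon_\xi\to0\quad\text{for all fixed }\xi>0\text{ and }\ell\ge0 .
\end{equation}
This is clear for bounded $\kappa$, so let $\kappa\to\infty$.

Split $[0,1]$ into $\lceil\sqrt{s_1}\rceil$ equal cells. For $x$ in a cell $V$, convexity of relative entropy gives $s_1d_1^P(x)\le\frac12-\log P(V)$. Hence $\int e^{s_1d_1^P}dP\le C\sqrt{s_1}$.

Next, integrate \eqref{eq:kkt} against a law $P^\circ$ placed over a maximizer of $w_P$. Since $|w_P'|\le1$, this gives
\[
F(P)\ge I_1(P^\circ)+\kappa\max w_P-1 .
\]
On the support of $P$, we have $s_1d_1^P=F(P)-\kappa w_P$. Using \eqref{eq:unif}, we obtain
\[
\int e^{\kappa(\max w_P-w_P)}dP\le C\kappa .
\]
By \eqref{eq:w}, eventually $\varepsilon_\xi\le C\kappa e^{-\kappa\xi^2/4}$. This proves \eqref{eq:tail}.

\subsection{A contraction inequality}
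For $z\in[0,1]$ and small $t\ge0$, the input $X+t(z-X)$ is admissible. At $t=0$, it decreases $I_i$ at the rate $s_i\,\mathrm{mmse}_i$, where $\mathrm{mmse}_i$ is the MMSE at receiver $i$. By \eqref{eq:d},
\begin{equation}\label{eq:mom}
\E[(d_2^P)'(X)]=0,\quad\E[X(d_2^P)'(X)]=\mathrm{mmse}_2 .
\end{equation}
So the derivative of $F$ is $\kappa\E[(z-X)w_P'(X)]-s_1\mathrm{mmse}_1$, and it cannot be positive. Since $\mathrm{mmse}_1\le v/(1+s_1v)$,
\begin{equation}\label{eq:contr}
\E[(z-X)w_P'(X)]\le\frac{v}{\kappa v+1-\alpha}.
\end{equation}

\subsection{The variance bound}
The main step is to show that
\begin{equation}\label{eq:var}
\limsup\frac{(\kappa-s_2)v}{\alpha}<1 .
\end{equation}

\emph{Case 1: $\alpha\ge c$.} Here $\kappa=\alpha/\beta\to\infty$.

If $x_0=1$, then $w_P'\ge c$ near $1$. So \eqref{eq:contr} with $z=1$, together with \eqref{eq:tail}, gives $\kappa\E[1-X]\le C$. Thus $\kappa v\le C\xi+\kappa\varepsilon_\xi$ for every $\xi$, and $\kappa v\to0$.

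If $x_0$ is interior, then $(j^*)''(x_0)<0$. By \eqref{eq:w}, there are $b>1$ and $\xi>0$ such that eventually $w_P''\le-b$ within distance $\xi$ of $x_0$. For $z=m$, the left side of \eqref{eq:contr} is
\[
-\E[(X-m)(w_P'(X)-w_P'(m))]\ge bv-C\varepsilon_\xi .
\]
We may assume $\kappa v\ge c$, since \eqref{eq:var} is immediate when $\kappa v\to0$. Then $\varepsilon_\xi=o(v)$, so $\kappa v+1-\alpha\le1/b+o(1)$. As $\alpha\le1$, this gives $\kappa v/\alpha\le1/b+o(1)$.

\emph{Case 2: $\alpha\to0$.} Here $s_1/\kappa\to1$. By \eqref{eq:d}, we have $(d_1^P)''\le1$ and $(d_1^P)'(x)\ge x-1$. With \eqref{eq:w}, this gives
\begin{align*}
g_P''/\kappa&\le(j^*)''+o(1),\\
g_P'/\kappa&\ge(j^*)'-o(1)\quad\text{if }x_0=1 .
\end{align*}
Thus $g_P$ is strictly concave on a fixed neighborhood of an interior $x_0$, and strictly increasing on a fixed neighborhood of $x_0=1$. So $P$ has a single mass point $z$ there, and $z=1$ if $x_0=1$. This proves (c).

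We can now write $P=(1-\varepsilon)\delta_z+\varepsilon Q$, where $Q$ is supported at distance at least a fixed $\xi>0$ from $z$. By \eqref{eq:tail}, $\varepsilon s_1^\ell\to0$ for every $\ell$. We may assume $\varepsilon>0$. The moments $M_n=\E[(X-z)^n]$, $n\ge1$, satisfy
\begin{equation}\label{eq:M}
|M_n|\le\varepsilon,\quad M_2\ge\xi^2\varepsilon,\quad M_4\ge\xi^2M_2 .
\end{equation}
Put
\begin{align*}
J_i&=D(p_i\|\phi_{i,z})+D(\phi_{i,z}\|p_i),\\
T&=\kappa\Bigl(\int j\,dQ-j(z)\Bigr).
\end{align*}
Since $I_i(P)+D(p_i\|\phi_{i,z})=s_iM_2/2$, the equality $g_P(z)=F(P)$ reads
\[
J_1-\lambda J_2=\alpha s_1M_2/2+\varepsilon T .
\]
From $F(P)\ge\kappa\max j$ and \eqref{eq:ratio}, we get
\[
(1-\varepsilon)T\le I_1(P)-\lambda I_2(P)\le\alpha s_1M_2/2 .
\]
Therefore
\begin{equation}\label{eq:Jup}
\frac{J_1-\lambda J_2}{s_1}\le\frac{\alpha M_2}{2(1-\varepsilon)}.
\end{equation}

To bound the left side from below, we use
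\[
\frac{2(x-y)^2}{x+y}\le(x-y)\log\frac xy\le\frac{(x-y)^2}{\min\{x,y\}} .
\]
Since $p_2\ge(1-\varepsilon)\phi_{2,z}$,
\[
(1-\varepsilon)J_2\le\int\frac{(p_2-\phi_{2,z})^2}{\phi_{2,z}}=\sum_{n\ge1}\frac{s_2^nM_n^2}{n!}.
\]
For $J_1$, fix $\ell\ge4$ and set
\begin{align*}
S&=\sum_{n=1}^\ell\frac{s_1^nM_n^2}{n!},\\
f(y)&=\sum_{n=1}^\ell\frac{s_1^{n/2}M_n}{n!}\mathrm{He}_n\bigl(\sqrt{s_1}(y-z)\bigr).
\end{align*}
Then $\int f\,(p_1-\phi_{1,z})=\int f^2\phi_{1,z}=S$. The bound $f^2\le S\sum_{n\le\ell}\mathrm{He}_n^2/n!$ gives
\[
\int f^2p_1\le S\bigl(1+C_\ell\,\varepsilon(1+s_1)^\ell\bigr)=S(1+o(1)).
\]
By the Cauchy--Schwarz inequality, $J_1\ge(1-o(1))S$. Using $\lambda<s_1/s_2$ and $|M_n|\le\varepsilon$, we conclude that
\begin{multline*}
\frac{J_1-\lambda J_2}{s_1}\ge(1-o(1))\sum_{n=2}^\ell\frac{(s_1^{n-1}-s_2^{n-1})M_n^2}{n!}\\
-\varepsilon^2\Bigl(o(1)+\sum_{n>\ell}\frac{s_2^{n-1}}{n!}\Bigr).
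\end{multline*}
By \eqref{eq:M}, the terms $n=2$ and $n=4$ add up to at least
\[
\frac{(s_1-s_2)M_2^2}{2}\Bigl(1+\frac{s_1^2\xi^4}{12}\Bigr),
\]
and $\varepsilon^2\le M_2^2/\xi^4$. Recall that $s_1$ and $s_1-s_2$ are bounded away from zero, and $s_2$ is bounded. For a large fixed $\ell$, the lower bound is therefore eventually at least $(1+c)(s_1-s_2)M_2^2/2$. Comparison with \eqref{eq:Jup} gives
\[
\alpha\ge(1-\varepsilon)(1+c)(s_1-s_2)M_2 .
\]
Since $s_1>\kappa$ and $M_2\ge v$, this proves \eqref{eq:var}.

\subsection{Uniqueness of the cloud}
By \eqref{eq:var}, $v\le C\beta$. The right side of \eqref{eq:contr} is at most $1/\kappa\le2\beta$ if $\alpha\ge1/2$, and at most $2v$ otherwise. By \eqref{eq:mom} and Taylor's formula, the left side is $(z-m)j'(m)+O(v)$. Hence
\[
(z-m)j'(m)\le C\beta,\quad z\in\{0,1\}.
\]
If $x_0=1$, this gives $1-m\le C\beta$. If $x_0$ is interior, it gives $|j'(m)|\le C\beta$, and $j''\le-c$ near $x_0$. In both cases, the means of two sequences $P,P'\in\M$ that tend to $\delta_{x_0}$ differ by at most $C\beta$.

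The variance of any mixture of $P$ and $P'$ thus exceeds the larger of their variances by at most $C\beta^2$. Since $\kappa\beta^2=\alpha\beta=o(\alpha)$, \eqref{eq:var} shows that every mixture has $\gamma\ge c\alpha$ and $\kappa v\le C\alpha$. It follows that
\[
\theta\le C(\kappa+1)v\le C\alpha .
\]
For each fixed $\xi>0$, \eqref{eq:tail} also gives
\[
\kappa\E|X-m|^3\le2\xi\kappa v+o(1)\le C\xi+o(1).
\]
So $\theta\to0$ and $\theta^2=o(\alpha)=o(\gamma)$, uniformly over the mixtures. Lemma~\ref{lem:conc} yields $P=P'$ eventually, which proves (b).

\begin{thebibliography}{99}
\bibitem{smith} J. G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inf. Control}, vol. 18, 1971.
\bibitem{dytso} A. Dytso, S. Yagli, H. V. Poor, and S. Shamai, ``The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
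\bibitem{barletta} L. Barletta and A. Dytso, ``On the evolution of the capacity-achieving input support for the amplitude-constrained AWGN channel,'' arXiv:2609.10039, 2026.
\bibitem{li} L. Li, ``Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow,'' arXiv:2612.10235, 2026.
\bibitem{mac} B. Mamandipoor, K. Moshksar, and A. K. Khandani, ``Capacity-achieving distributions in Gaussian multiple access channel with peak power constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{wiretap} O. Ozel, E. Ekrem, and S. Ulukus, ``Gaussian wiretap channel with amplitude and variance constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{chaaban} A. Chaaban, Z. Rezki, and M.-S. Alouini, ``On the capacity of the intensity-modulation direct-detection optical broadcast channel,'' \emph{IEEE Trans. Wireless Commun.}, vol. 15, 2016.
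\bibitem{yang} S. Yang, L. Li, and J. Wang, ``On the capacity region of optical intensity broadcast channels,'' arXiv:2303.00188, 2023.
\bibitem{zhang} Z. Zhang and A. Chaaban, ``On achievable rates of evenly-spaced discrete uniform distributions in the IM/DD broadcast channel,'' arXiv:2208.05654, 2022.
\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{nit} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{ww} H. S. Witsenhausen and A. D. Wyner, ``A conditional entropy bound for a pair of discrete random variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.
\bibitem{agkn} V. Anantharam, A. Gohari, S. Kamath, and C. Nair, ``On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover,'' arXiv:1304.6133, 2013.
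\bibitem{karlin} S. Karlin, \emph{Total Positivity}, vol. 1. Stanford Univ. Press, 1968.
\end{thebibliography}
\end{document}
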